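# How Many Restarts Can the Refined Shifts Save? A Ceiling and a Speedup Law for Implicitly Restarted Joint Bidiagonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicitly restarted refined joint bidiagonalization algorithm (IRRJBD) has been observed to save up to nearly half of the restarts of its exact-shift counterpart (IRJBD). We ask how large this saving can be and what causes it, in exact arithmetic and for nontrivial extreme generalized singular values. Suppose that both algorithms converge with $d$ shifts, no refined shift hits an eigenvalue of the underlying Lanczos operator, and the unwanted eigenvalues are $\eta$-dense in their convex hull. We prove that the fraction of restarts saved, as the tolerance tends to zero, is at most $1/2+17d^2\eta$. For every $d$ there are examples with arbitrarily small $\eta$ that save more than 45%, and for $d=1$ the constant $1/2$ is sharp. We then consider warm starts for a cluster of eigenvalues that shrinks to zero, and show that the refined shifts can gain by amplifying the two-cycle of the restart polynomials. If exactly $d$ eigenvalues lie outside the cluster, we obtain the limiting speedup in closed form, and it is unbounded. For finely spaced spectra we obtain it to first order in the initial error of the Ritz values, provided that the two-cycle is not marginally stable.

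## 1. Introduction

Let $\{A,L\}$ be a regular real matrix pair, with the thin QR factorization
$$\begin{pmatrix}A\\L\end{pmatrix}=\begin{pmatrix}Q_A\\Q_L\end{pmatrix}R,\qquad H:=Q_A^{\rm T}Q_A .$$
A component of the generalized singular value decomposition (GSVD) consists of a pair $\{c,s\}$ with $c^2+s^2=1$, a right vector $\mathbf x$ and two left vectors. It is nontrivial if $0<c<1$. The vector $R\mathbf x$ is an eigenvector of $H$ for the eigenvalue $c^2$. We consider the smallest nontrivial components. Exchanging $H$ and $I-H$ covers the largest ones when no infinite generalized singular value is present in the starting vector.

The joint bidiagonalization (JBD) process of Zha [16] runs the Lanczos process on $H$ without forming $H$. Fang and Jia restart it with Sorensen's exact shifts [14] in the IRJBD algorithm [4], and with refined shifts in the IRRJBD algorithm [5]. Refined Ritz vectors and shifts go back to Jia [7, 8] and were carried over to the SVD by Jia and Niu [9]. The convergence theory of refined vectors [5, 10] concerns extraction from a given subspace. The case for the shifts is qualitative: better wanted vectors should leave better approximations to the unwanted values. We know of no theorem that compares the convergence rates produced by the two kinds of shifts.

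In the experiments of [5], the saving is often above 30% and sometimes negligible, and the largest one tabulated is 48.04%. Is one half a barrier? And why should any gain persist, when the two sets of shifts coincide in the limit?

Our answers rest on the two-cycles of restarted Krylov methods, found by Akaike [1] and Forsythe [6]. Their theory was developed by Zhuk and by Pronzato, Wynn and Zhigljavsky [12]; Colbrook, Stepaniants and Townsend [2] give the current state and the history. That work concerns the unperturbed iteration. Perturbing the steps of steepest descent is known to change its speed [13]. Here we identify the perturbation that refinement makes and compute its accumulated effect.

We make three contributions.

*First*, we show that every convergent run of either algorithm has asymptotic convergence factors. If no shift hits an eigenvalue, these lie between the minimax factors of degrees $d$ and $2d$. This gives the ceiling of one half for finely spaced spectra.

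*Second*, we solve the case of a warm start with a shrinking cluster and exactly $d$ other eigenvalues. IRJBD preserves the amplitude of its two-cycle. IRRJBD increases any nonzero amplitude, by an amount determined by the ratio $\Gamma$ of the products of the initial and final squared Ritz cosines. This also yields examples that come close to the ceiling.

*Third*, for such warm starts on finely spaced spectra, with a cycle that is not marginally stable, we prove that the logarithm of the speedup is $\mathcal A^2\log\Gamma$ to first order. Here $\mathcal A$ measures the asymmetry of the cycle.

Section 2 reviews the algorithms and gives a formula for the refined shifts. Section 3 proves the ceiling. Section 4 reduces the small-gap problem to a perturbed Forsythe iteration, and Section 5 derives the speedup. Section 6 concludes the paper.

Throughout, arithmetic is exact and $\mathsf C_j$ is the Chebyshev polynomial of degree $j$. Norms and $O(\cdot)$ terms of polynomials refer to their coefficients, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$.

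## 2. A review of the IRJBD and IRRJBD algorithms

From a starting vector $v_1$, $k$ JBD steps give bidiagonal matrices $B_k,\bar B_k$ and, implicitly, an orthonormal basis $V_k$ of the Krylov subspace $\mathcal K_k(H,v_1)$, with
$$T_k:=B_k^{\rm T}B_k=I-\bar B_k^{\rm T}\bar B_k,\qquad HV_k=V_kT_k+\beta_kv_{k+1}e_k^{\rm T}.$$
Let $\beta_1,\dots,\beta_{k-1}$ be the off-diagonal entries of $T_k$. Let $\theta_1<\dots<\theta_k$ be its eigenvalues, which are the squared Ritz cosines $\tilde c_j^2$, and let $r_j$ be the residual norms of the corresponding Ritz pairs of $H$.

A restart retains $l$ vectors, including any extra ones kept for acceleration, and uses $d=k-l$ shifts. It replaces $v_1$ by a multiple of $\psi(H)v_1$, where the *filter* $\psi$ is the monic polynomial whose zeros are the shifts. IRJBD uses the shifts $\theta_{l+1},\dots,\theta_k$.

IRRJBD [5] computes, for $i\le l$, the unit vector $\hat w_i$ minimizing $\|(H-\theta_iI)V_kw\|$. We call the minimum $\sigma_i$, so $\sigma_i\le r_i$. Put $\widehat W=(\hat w_1,\dots,\hat w_l)$, and let $Z,Z_A,Z_L$ be orthonormal bases of the orthogonal complements of the ranges of $\widehat W$, $B_k\widehat W$, $\bar B_k\widehat W$. The refined shifts are the numbers $c^2$, where $\{c,s\}$ runs over the generalized singular values of $\{Z_A^{\rm T}B_kZ,\ Z_L^{\rm T}\bar B_kZ\}$.

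Let $\omega$ be the spectral measure of $H$ and $v_1$, with atoms $0<\lambda_1<\lambda_2<\cdots\le1$. A restart maps $\omega$ to a multiple of $\psi^2\omega$. There is no breakdown as long as $\omega$ has more than $k$ atoms, and then all $r_j>0$. We call $\lambda_1,\dots,\lambda_l$ wanted and write $\Sigma$ for the set of the other atoms.

We use Heine's formula [15, §2.2]. For a finitely supported measure $\nu$ let
$$D_j(\nu)=\sum_{|I|=j}\Delta_I^2\prod_{\lambda\in I}\nu(\lambda),$$
where $\Delta_I$ is the Vandermonde determinant of the set $I$ of atoms. The terms, divided by their sum, define a random $j$-set $I$. The monic orthogonal polynomials of $\nu$ satisfy
$$P_j^\nu(z)=\mathbb E\prod_{\lambda\in I}(z-\lambda),\qquad \int (P_j^\nu)^2d\nu=\frac{D_{j+1}(\nu)}{D_j(\nu)}. \tag{2.1}$$
For $\chi_j:=P_j^\omega=\det(zI-T_j)$ we have
$$\frac{\chi_{k+1}(z)}{\chi_k(z)}=z-\text{const}-\sum_{j=1}^k\frac{r_j^2}{z-\theta_j}. \tag{2.2}$$
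Let $\epsilon_i$ be the sine of the angle between $\mathcal K_k(H,v_1)$ and the component of $v_1$ in the eigenspace of $\lambda_i$. By the Cauchy–Binet formula, $\epsilon_i^2$ is the probability that the random $k$-set of $\omega$ omits $\lambda_i$.

**Lemma 2.1.** *Let $h(z)=z(1-z)$, $\Theta_1={\rm diag}(\theta_i)_{i\le l}$, $\Theta_2={\rm diag}(\theta_j)_{j>l}$ and $K_{ij}=((\theta_j-\theta_i)^2-\sigma_i^2)^{-1}$. The vectors $\hat w_1,\dots,\hat w_l$ are linearly independent. The refined shifts lie in $[\theta_1,\theta_k]$ and are the zeros of*
$$\det\big(zI-\Theta_2+h(\Theta_2)E^{\rm T}(zI-\Theta_1)h(\Theta_1)^{-1}E\big), \tag{2.3}$$
*where, for $i\le l<j$, the number $E_{ij}/(r_ir_j)$ lies between the least and the greatest of*
$$\frac{K_{i'j}}{1+\sum_{j'>l}r_{j'}^2K_{i'j'}},\qquad i'=1,\dots,l .$$

*Proof.* Work in the eigenvector basis of $T_k$, with signs chosen so that $\beta_ke_k$ becomes $r=(r_j)$. Then $\sigma_i^2$ is the least eigenvalue of ${\rm diag}((\theta_j-\theta_i)^2)+rr^{\rm T}$. Hence $0<\sigma_i<\min_{j\ne i}|\theta_j-\theta_i|$, and
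$$K_{ij}>0\ \ (j\neq i),\qquad 1+\sum_jr_j^2K_{ij}=0,\qquad \hat w_i\propto(r_jK_{ij})_j .$$
So the vector $(r_jy_j)_j$ is orthogonal to $\hat w_i$ if and only if
$$y_i+\sum_{j\ne i}r_j^2K_{ij}(y_i-y_j)=0 .$$
Given $y_{l+1},\dots,y_k$, these $l$ equations form a strictly diagonally dominant system. Thus $\widehat W$ has rank $l$, and the complement of its range has a basis $\binom EI$. Take $y_j=1/r_j$ for one $j>l$ and zero for the other indices above $l$. The equations at the indices $i\le l$ where $y_i$ is greatest and least give the bounds on $E_{ij}=r_iy_i$.

The Gram matrix of $Z_A^{\rm T}B_kZ$ is a Schur complement of $T_k$ and equals $(Z^{\rm T}T_k^{-1}Z)^{-1}$. Likewise, that of $Z_L^{\rm T}\bar B_kZ$ is $(Z^{\rm T}(I-T_k)^{-1}Z)^{-1}$. Since
$$(1-z)(I-T_k)^{-1}-zT_k^{-1}=(T_k-zI)h(T_k)^{-1},$$
the shifts are the zeros of $\det(Z^{\rm T}(zI-T_k)h(T_k)^{-1}Z)$. They therefore lie in $[\theta_1,\theta_k]$, and the basis $\binom EI$ gives (2.3). ∎

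The factor $h(\Theta_1)^{-1}$ comes from the left complements $Z_A$ and $Z_L$. It will be the source of the speedup.

## 3. Convergence factors and a ceiling on the saving

### 3.1. Forsythe's iteration

For a probability measure $\nu$ on $[0,1]$ with finitely many, but more than $d$, atoms put
$$P^\nu=P_d^\nu,\qquad N(\nu)=\int(P^\nu)^2d\nu,\qquad \mathcal T\nu=\frac{(P^\nu)^2\nu}{N(\nu)},\qquad Q^\nu=\frac{P^\nu P^{\mathcal T\nu}}{N(\nu)} .$$
We need the following result of Forsythe and Zhuk, stated as in [2, Lemma 2.1]. Along the orbit $\mathcal T^m\nu$, the numbers $N$ increase to a limit $N_\infty>0$. The polynomials $P$ converge for even and odd $m$, to $P_{\rm e}$ and $P_{\rm o}$. Every limit measure has more than $d$ atoms, and $P_{\rm e}P_{\rm o}=N_\infty$ at each of them.

For $z$ to the left of the support, let $\nu_z$ be the probability measure proportional to $\nu/(\lambda-z)$. Orthogonality gives
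$$\int P^\nu\phi\,d\nu_z=\phi(z)\int P^\nu d\nu_z\qquad(\deg\phi\le d). \tag{3.1}$$
Define $G(z,\nu)=P^\nu(z)^2/\int(P^\nu)^2d\nu_z$. By (3.1) and the Cauchy–Schwarz inequality, this is the maximum of $\phi(z)^2/\int\phi^2d\nu_z$ over $\deg\phi\le d$. Taking $\phi=P^\nu$ and $\phi=P^{\mathcal T\nu}$ in (3.1) gives Forsythe's monotonicity in the form
$$G(z,\nu)=\frac{Q^\nu(z)}{\int Q^\nu d\nu_z},\qquad 
\frac{G(z,\mathcal T\nu)}{G(z,\nu)}=1-\frac{{\rm Var}_{\nu_z}Q^\nu}{\int(Q^\nu)^2d\nu_z}. \tag{3.2}$$

### 3.2. The convergence factors

Let $\pi(z)=\prod_{i\le l}(z-\lambda_i)$. Let $\nu$ be the probability measure on $\Sigma$ proportional to $\pi^2\omega$, and put
$$\varepsilon=\omega(\Sigma)/\min_{i\le l}\omega(\lambda_i).$$
A subscript $m$ indicates the value after $m$ restarts. We say that a run *converges* if it never breaks down and $\varepsilon_m\to0$. This means that the retained subspace $\mathcal K_l(H,v_1)$ tends to the wanted invariant subspace.

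**Lemma 3.1.** *If $\varepsilon$ is small, then for both algorithms and $i\le l$,*
$$\psi=P^\nu+O(N(\nu)\varepsilon),\qquad \epsilon_i^2\asymp N(\nu)\,\omega(\Sigma)/\omega(\lambda_i),$$
*and the residual norms of the $i$th Ritz and refined Ritz approximations are $\asymp\epsilon_i$. The threshold and the constants depend only on $k$, $l$ and the positions of the atoms.*

*Proof.* Apply (2.1) to $\chi_k$. Conditionally on $I$ containing all wanted atoms, the expectation is $\pi P^\nu$. Relative to these sets, the sets omitting exactly a given collection of $j\ge1$ wanted atoms have weight
$$\asymp\frac{D_{d+j}(\nu)}{D_d(\nu)}\prod_{\text{omitted }\lambda}\frac{\omega(\Sigma)}{\omega(\lambda)} .$$
The first factor equals $N(\nu)$ for $j=1$ and is at most $N(\nu)$ for $j>1$. This proves the estimate of $\epsilon_i$ and gives $\chi_k=\pi P^\nu+O(N(\nu)\varepsilon)$. The zeros of $\pi$ are separated from those of $P^\nu$. Contour integrals for the power sums of the zeros therefore give the claim for the exact filter.

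Formula (2.1) also shows that $\chi_k(\lambda_i)$ and $\chi_{k+1}(\lambda_i)$ are $O(\epsilon_i^2)$. Hence $\theta_i-\lambda_i=O(\epsilon_i^2)$, and $r_i^2=O(\epsilon_i^2)$ by (2.2). In Lemma 2.1 we then have $\|E\|^2=O(N(\nu)\varepsilon)$, while $h(\Theta_1)^{-1}$ is bounded. This gives the claim for the refined filter.

Both residual norms for $H$ are at most $r_i$. They are at least a constant times $\epsilon_i$, because $\lambda_i$ is separated from the other atoms. The stopping quantity in [5] differs from such a norm by the bounded factor $1/(\hat c\hat s)$. ∎

For $z<\lambda_{l+1}$ define
$$M_j(z)=\sup\{|\phi(z)|:\ \deg\phi\le j,\ |\phi|\le1\text{ on }\Sigma\}>1 .$$

**Theorem 3.2.** *In a convergent run of either algorithm, suitable multiples of $\psi_m\psi_{m+1}$ tend to a polynomial $Q$ of degree $2d$, and*
$$\rho_i:=\lim_{m\to\infty}\epsilon_{i,m}^{1/m}=Q(\lambda_i)^{-1/2}\le M_d(\lambda_i)^{-1},\qquad i\le l .$$
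*If no shift ever equals a point of $\Sigma$, then $|Q|\le1$ on $\Sigma$ and $\rho_i\ge M_{2d}(\lambda_i)^{-1/2}$.*

*Proof.* For $-1\le z\le\lambda_l$ put $G_m(z)=\psi_m(z)^2/\int\psi_m^2d\nu_{m,z}$. By Lemma 3.1,
$$G_m(z)=G(z,\nu_m)(1+O(\varepsilon_m))\ge M_d(z)^2(1-O(\varepsilon_m)).$$
The quantities
$$\mathcal E_{i,m}=\frac1{\omega_m(\lambda_i)}\int_\Sigma\frac{\pi(\lambda)^2}{\lambda-\lambda_i}\,d\omega_m\asymp\frac{\omega_m(\Sigma)}{\omega_m(\lambda_i)}$$
satisfy $\mathcal E_{i,m+1}=\mathcal E_{i,m}/G_m(\lambda_i)$. So $\varepsilon_m$ decays geometrically once it is small. No breakdown can occur from then on, since $\int\psi_m\phi\,d\nu_m=N(\nu_m)(1+O(\varepsilon_m))\neq0$ for every monic $\phi$ of degree $d$ with zeros in $[0,1]$.

Let $Q_m$ be the multiple of $\psi_m\psi_{m+1}$ with $\int Q_md\nu_m=1$. By (3.1) and Lemma 3.1,
$$\int Q_md\nu_{m,z}=\frac{Q_m(z)}{G_m(z)}(1+O(\varepsilon_m)),\qquad
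\int Q_m^2d\nu_{m,z}=\frac{Q_m(z)^2}{G_m(z)G_{m+1}(z)} .$$
The Cauchy–Schwarz inequality gives
$$G_{m+1}(z)\le G_m(z)(1+O(\varepsilon_m)). \tag{3.3}$$
Thus $G_m(z)$ has a finite limit, which is at least $M_d(z)^2$. The relative variance of $Q_m$ under $\nu_{m,z}$ then tends to zero. The densities $d\nu_{m,z}/d\nu_m$ are bounded above and below, so $\int(Q_m-1)^2d\nu_m\to0$. It follows that $Q_m(z)\to\lim G_m(z)$ on an interval, and hence $Q_m\to Q$.

Since $N(\nu_m)\asymp1/G_m(z)\asymp1$, Lemma 3.1 gives $\epsilon_{i,m}^2\asymp\mathcal E_{i,m}$. This proves the formula for $\rho_i$ and the upper bound.

Finally, $\nu_{m+2}(\lambda)=\nu_m(\lambda)Q_m(\lambda)^2/(1+o(1))$. A mass that never vanishes and is at most one forces $|Q(\lambda)|\le1$. Therefore $Q(\lambda_i)\le M_{2d}(\lambda_i)$. ∎

**Remark 3.3.** For exact shifts the upper bound is of the classical Chebyshev type; cf. [11]. Taken together, the bounds show that a convergent IRJBD run with $2d$ shifts is asymptotically at least as fast, per JBD step, as a convergent IRRJBD run with $d$ shifts that hits no eigenvalue. This holds on every spectrum.

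### 3.3. The ceiling

Let $m^{\rm IR}$ and $m^{\rm IRR}$ be the numbers of restarts that the algorithms need until the first $i\le l$ residual norms, tested at the end of each cycle, are below $tol$. The factors $\rho_1,\dots,\rho_l$ increase with the index, because $Q$ has no zeros below $\lambda_{l+1}$. So for convergent runs the limiting saving is
$$SI:=\lim_{tol\to0}\Big(1-\frac{m^{\rm IRR}}{m^{\rm IR}}\Big)=1-\frac{\log\rho_i^{\rm IR}}{\log\rho_i^{\rm IRR}} .$$
A set is *$\eta$-dense* in an interval if every point of the interval lies within $\eta$ times the length of the interval from the set.

**Theorem 3.4.** *Suppose that both runs converge, no refined shift equals a point of $\Sigma$, and $\Sigma$ is $\eta$-dense in its convex hull. Then, whatever the gap $\lambda_{l+1}-\lambda_l$,*
$$SI\le\tfrac12+17d^2\eta .$$

*Proof.* We may assume $33d^2\eta<1$. Map the hull of $\Sigma$ onto $[0,1]$ by an increasing affine map, so that $\lambda_i$ goes to some $z<0$. The nodes $x_j=\sin^2(j\pi/4d)$, $0\le j\le2d$, satisfy $|x_j-x_{j'}|\ge(j-j')^2/4d^2$. Move each node by at most $\eta$ to a point of $\Sigma$, keeping $x_0=0$.

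The values $\ell_j(z)$ of the Lagrange polynomials alternate in sign and sum to one, so
$$\sum_j|\ell_j(z)|=1+2\sum_{j\text{ odd}}|\ell_j(z)| .$$
For the original nodes this sum is $\mathsf C_{2d}(1-2z)$. For the moved nodes it is an upper bound on $M_{2d}$. The move multiplies the numerator of $|\ell_j(z)|$ by at most $(1-\frac23\pi^2d^2\eta)^{-1}$ and its denominator by at least $1-\frac83\pi^2d^2\eta$.

With $\varsigma=(1-33d^2\eta)^{-1}$, Bernoulli's inequality and $\mathsf C_{2d}=2\mathsf C_d^2-1\le \mathsf C_d^4$ give
$$M_{2d}\le1+\varsigma(\mathsf C_{2d}-1)\le \mathsf C_{2d}^{\,\varsigma}\le \mathsf C_d^{\,4\varsigma}\le M_d^{4\varsigma},$$
with the Chebyshev polynomials evaluated at $1-2z$. By Theorem 3.2, $SI\le1-1/(2\varsigma)$. ∎

## 4. The two algorithms for a small gap

Fix $q>l$, numbers $0<\gamma_1<\dots<\gamma_q$, a measure $u=\sum u_i\delta_{\gamma_i}$ with all $u_i>0$, a finite set $F\subset(0,1]$ with at least $d$ points, and weights $n_x>0$. A *warm start* is a family of starting vectors with
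$$\omega\propto\sum_{i=1}^qu_i\delta_{g\gamma_i}+\frac{D_{l+1}(u)}{D_l(u)}\sum_{x\in F}\Big(\frac gx\Big)^{2l}n_x\delta_x,\qquad g\to0 . \tag{4.1}$$
In words, the components outside the cluster have already been damped to order $g^l$. Let $J_j$ be the Jacobi matrix of order $j$ of $u$, with $\det J_0=1$, and define
$$\hat\beta^2=\frac{D_{l+1}(u)D_{l-1}(u)}{D_l(u)^2},\qquad
\Phi=\hat\beta^2\,\frac{\det J_{l-1}}{\det J_l},\qquad
\Gamma=\frac{\det J_l}{\gamma_1\cdots\gamma_l}>1,\qquad
\vartheta=\max_i\frac{u_{i+1}}{u_i}.$$
Let $\mu^0$ be the probability measure proportional to $\delta_0+\sum_xn_x\delta_x$. Put $\iota=0$ for IRJBD and $\iota=1$ for IRRJBD.

Consider a probability measure $\mu$ with least atom $y$. Let $\theta_j,r_j$ ($j\le d$) be the Ritz values and residual norms of $d$ Lanczos steps for $\mu$, and let $\Omega=1+\sum_jr_j^2/\theta_j^2$. We associate with $\mu$ the polynomial
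$$\Xi^\mu(z)=\frac{N(\mu)}{\mu(y)P^\mu(0)^2\,\Omega^2}\;zP^\mu(z)\sum_{j=1}^d\frac{r_j^2(1-\theta_j)}{\theta_j^3(z-\theta_j)} .$$

**Lemma 4.1.** *Fix $C_0$, and assume that $\vartheta\le C_0$, $0\le n_x\le C_0$ and $N(\mu^0)\ge1/C_0$. For small $g$, the measure $\omega$ determines a probability measure $\mu\propto\delta_y+\sum_xn_x\zeta(x)^2\delta_x$, with $y=O(g)$ and $\zeta(x)=1+O(g)$, such that:*

1. *$\psi\propto P^\mu+\iota g\Phi\,\Xi^\mu+O(g^2\vartheta)$, where $\Phi=O(\vartheta)$;*
2. *after the restart, the new $\mu$ differs from the normalized $\psi^2\mu$ by $O(g^2\vartheta)$ in the position of the least atom, and by factors $1+O(g^2\vartheta)$ in the masses.*

*The constants depend only on $k$, $l$, $C_0$, $F$ and the $\gamma_i$.*

*Proof.* The admissible $\mu^0$ form a compact set. So the zeros of $P^{\mu^0}$ stay apart from each other and from $0$.

We have $D_j(u)\asymp u_1\cdots u_j$, so $\hat\beta^2$ and $\Phi$ are $O(\vartheta)$. Also, the random $j$-set $I$ of $u$ differs from $\{\gamma_1,\dots,\gamma_j\}$ with probability $O(\vartheta)$. For $\phi$ analytic near zero with $\phi(0)=1$, put
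$$\mathcal Z_j(\phi)=\mathbb E\prod_{\gamma\in I}\phi(g\gamma),\qquad \upsilon_j=\mathbb E\sum_{\gamma\in I}\gamma-\sum_{i\le j}\gamma_i=O(\vartheta).$$
Then
$$\log \mathcal Z_j(\phi)=\sum_{i\le j}\log\phi(g\gamma_i)+g\upsilon_j\phi'(0)+O(g^2\vartheta).$$
Write $\doteq$ for equality up to a factor $1+O(g^2\vartheta)$, and put $y=g(\gamma_{l+1}+\upsilon_{l+1}-\upsilon_l)$. It follows that
$$\mathcal Z_j(\phi_1\phi_2)\doteq\mathcal Z_j(\phi_1)\mathcal Z_j(\phi_2),\qquad
\mathcal Z_{l+1}(\phi)\doteq\phi(y)\mathcal Z_l(\phi). \tag{4.2}$$
Define $\phi_z(\lambda)=1-\lambda/z$ and $\zeta(z)=\mathcal Z_l(\phi_z)$.

*The exact filter.* In (2.1) for $\chi_{l+e}$, $0\le e\le d+1$, collect the sets formed by $l+j$ cluster atoms and a given $J\subset F$ with $|J|=e-j$. Remove the common factor $g^{l^2-l+2le}D_l(u)(D_{l+1}(u)/D_l(u))^e$. The contribution of these sets to $D_{l+e}(\omega)\chi_{l+e}(z)$ is then
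$$g^{j(j-1)}\,\frac{D_{l+j}(u)D_l(u)^{j-1}}{D_{l+1}(u)^{j}}\;\Delta_J^2\,z^{l+j}\prod_{x\in J}n_xx^{2j}(z-x)\;\mathcal Z_{l+j}\Big(\phi_z\prod_{x\in J}\phi_x^2\Big). \tag{4.3}$$
The terms with $j\notin\{0,1\}$ are $O(g^2\vartheta)$. By (4.2), the terms with $j=0,1$ are, up to $\doteq$, equal to $z^l\zeta(z)$ times the terms of Heine's formula for $\delta_y+\sum n_x\zeta(x)^2\delta_x$. Hence
$$\chi_k(z)=z^l\zeta(z)\big(P^\mu(z)+O(g^2\vartheta)\big)$$
on compact sets that avoid zero. A contour around the zeros of $P^\mu$ gives statement 1 for IRJBD.

*The refined filter.* Let $T'$ be the trailing $d\times d$ block of $T_k$. By (2.1) and (4.3), $T'$ and $\beta_k$ agree up to $O(g)$ with the corresponding Jacobi coefficients of $\mu$. Moreover, $\|T_l\|=O(g)$, $\beta_l=O(g)$, and
$$\beta_l^2\cdots\beta_k^2=\frac{D_{k+1}(\omega)D_{l-1}(\omega)}{D_k(\omega)D_l(\omega)}=g^2\hat\beta^2\frac{N(\mu)}{\mu(y)}(1+O(g)).$$
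Also $\det T_j=g^j\det J_j\,(1+O(g))$ for $j=l-1,l$, because $\det T_j$ is the expected product of the elements of the random $j$-set, and sets meeting $F$ contribute $O(g^{j+1})$.

So the $d$ largest Ritz values and their residual norms agree with those of $\mu$ up to $O(g)$, while $\theta_i=O(g)$ for $i\le l$. Let $s_i$ be the unit eigenvector of $T_k$ for such a $\theta_i$. Solving the last $d$ rows of the eigenvalue equation gives
$$r_i=\beta_l\cdots\beta_k\,|e_l^{\rm T}s_i|\,/\,|\det(T'-\theta_iI)| .$$
Taking a Schur complement gives
$$\sum_{i\le l}\frac{(e_l^{\rm T}s_i)^2}{\theta_i}=e_l^{\rm T}T_k^{-1}e_l+O(1)=\frac{\det J_{l-1}}{g\det J_l}(1+O(g)).$$
Consequently,
$$\sum_{i\le l}r_i^2=O(g^2\vartheta),\qquad
\mathcal R:=\sum_{i\le l}\frac{r_i^2}{\theta_i}=g\Phi\,\frac{N(\mu)}{\mu(y)P^\mu(0)^2}(1+O(g)). \tag{4.4}$$
Since $\sigma_i\le r_i=O(g)$, Lemma 2.1 gives $E_{ij}=r_i\mathbf a_j(1+O(g))$ with $\mathbf a_j=r_j/(\theta_j^2\Omega)$. The matrix in (2.3) is therefore
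$$zI-\Theta_2+z\mathcal R\,h(\Theta_2)\mathbf a\mathbf a^{\rm T}+O(g^2\vartheta).$$
The determinant formula for a rank-one update proves statement 1 for IRRJBD.

*The restart.* Apply (4.2) with $\phi=\psi^2/\psi(0)^2$. The restart multiplies $D_{l+1}(u)/D_l(u)$ by a factor $\doteq\psi(y)^2$, so it multiplies $n_x$ by a factor $\doteq\psi(x)^2/\psi(y)^2$. It changes each $\upsilon_j$ by $O(g\vartheta)$, so it changes $y$ and $\zeta(x)$ by $O(g^2\vartheta)$. This is statement 2. ∎

The same estimates give $\theta_1\cdots\theta_l=g^l\det J_l\,(1+O(g))$. Thus
$$\Gamma=\lim_{g\to0}\prod_{i\le l}(\tilde c_i/c_i)^2,$$
where the $\tilde c_i$ are the Ritz cosines of the first cycle.

Inside the cluster, the iteration follows the Toda flow [3], $u_i(\tau)=u_ie^{-2\gamma_i\tau}$. Define
$$\mathcal L(\tau)=\log\frac{\det J_l(u)}{\det J_l(u(\tau))},\qquad \tau_0=0,\qquad \tau_{m+1}=\tau_m-g\,\frac{\psi_m'(0)}{\psi_m(0)} .$$
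The *speed* of a convergent run is $f=-\log\rho_i/(\lambda_{l+1}-\lambda_i)$, for any fixed $i\le l$. Thus $SI=1-f^{\rm IR}/f^{\rm IRR}$.

**Lemma 4.2.** *The function $\mathcal L$ increases from $0$ to $\log\Gamma$. As long as the bounds on $n_x$ and $N(\mu^0)$ in Lemma 4.1 hold, there is a constant $c_0>0$ with $\vartheta_m=O(e^{-c_0\tau_m})$, $\Phi_{m+1}=\Phi_m(1+O(g))$ and*
$$\mathcal L(\tau_{m+1})-\mathcal L(\tau_m)=2\Phi_m(\tau_{m+1}-\tau_m)+O(g^2e^{-c_0\tau_m}).$$
*Moreover, $\sum_mg^2e^{-c_0\tau_m}=O(g)$. If the bounds hold for all $m$, the run converges, $Q(\lambda_{l+1})=1$, and $f=-Q'(0)/(2Q(0))+O(g)$.*

*Proof.* Differentiating the orthogonality relations gives $\partial_\tau P_l^{u(\tau)}=2\hat\beta^2P_{l-1}^{u(\tau)}$. At $z=0$ this reads $\mathcal L'=2\Phi(u(\tau))$. Also $\det J_l(u(\tau))\to\gamma_1\cdots\gamma_l$.

The shifts lie in a fixed compact subset of $(0,1]$. Hence the ratios $u_{i+1}/u_i$ decrease, and the cluster weights after $m$ restarts are proportional to $u_i(\tau_m)e^{O(g\tau_m)}$. The function $\Phi$ is a quotient of homogeneous polynomials of equal degree with positive coefficients. So $\Phi_m=\Phi(u(\tau_m))e^{O(g\tau_m)}$, and $\Phi(u(\tau))$ decays exponentially. The estimates follow, since $gd\le\tau_{m+1}-\tau_m=O(g)$.

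Finally, $\omega_m(\Sigma)=O(\omega_m(\lambda_{l+1}))$. Thus $\varepsilon_m=O(\vartheta_m)\to0$, and $\nu_m(\lambda_{l+1})$ is bounded below for fixed $g$. The proof of Theorem 3.2 then gives $Q(\lambda_{l+1})=1$, so $-2\log\rho_i=\log Q(\lambda_i)-\log Q(\lambda_{l+1})$. ∎

We can evaluate $\Xi^\mu$ on the two-cycles with $d+1$ atoms, which are due to Forsythe [6]. Let $S=\{x_1<\dots<x_d\}$ and $\mu\propto\delta_y+\sum_{x\in S}n_x\delta_x$ with $y<x_1$. Put
$$\kappa_x=\prod_{x'\in S\setminus\{x\}}\frac{x'-y}{|x'-x|},\qquad t_x=\frac{\kappa_x}{n_x}.$$
By (2.1),
$$p_t(z):=\frac{P^\mu(z)}{P^\mu(y)}=\Big(1+\sum_{x\in S}\kappa_xt_x\frac{z-y}{z-x}\Big)\prod_{x\in S}\frac{x-z}{x-y},\qquad p_t(x_j)=(-1)^jt_{x_j}. \tag{4.5}$$
Hence $\mathcal T$ replaces $t$ by its componentwise reciprocal $1/t$, and $Q^\mu=p_tp_{1/t}$ equals one at all atoms. For $y=0$ we have
$$-p_t'(0)=\Lambda+a(t),\qquad \Lambda=\sum_{x\in S}\frac1x,\qquad a(t)=\sum_{x\in S}\frac{\kappa_xt_x}x .$$

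**Lemma 4.3.** *For such a measure with $y=0$,*
$$\Xi^\mu(x)/P^\mu(x)=a(t)+1/x-1\qquad(x\in S).$$

*Proof.* Formula (2.2) for $\mu$, together with (4.5), gives two expressions for $P_{d+1}^\mu/P_d^\mu$:
$$z\Big(1+\sum_j\frac{r_j^2}{\theta_j(\theta_j-z)}\Big)=\frac{z\,(1+\sum_x\kappa_xt_x)}{1+z\sum_x\kappa_xt_x/(z-x)} .$$
Comparing Taylor coefficients at zero, we find
$$\Omega=1+\sum_xn_xt_x^2=\frac{N(\mu)}{\mu(0)P^\mu(0)^2},\qquad \sum_j\frac{r_j^2}{\theta_j^3}=\Omega\,a(t).$$
Both sides vanish at $x\in S$, so $\sum_jr_j^2/(\theta_j(x-\theta_j))=1$. Applying $x/(\theta(x-\theta))=1/\theta+1/(x-\theta)$ twice gives
$$x\sum_j\frac{r_j^2}{\theta_j^2(x-\theta_j)}=\Omega,\qquad x\sum_j\frac{r_j^2}{\theta_j^3(x-\theta_j)}=\Omega\Big(a(t)+\frac1x\Big).$$
Substitute these into the definition of $\Xi^\mu$. ∎

## 5. The speedup due to the refined shifts

### 5.1. An exact law

Suppose that $F=S$ has exactly $d$ points, and let $t$ be the parameter of $\mu^0$. Put $a_\pm=a(t^{\pm1})$ and
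$$\bar a=\sqrt{a_+a_-},\qquad \xi_0=\tfrac12|\log(a_+/a_-)|,\qquad \Psi(\xi)=\sinh\xi\,\big(\tanh\tfrac\xi2\big)^{\Lambda/\bar a}.$$
The number $\xi_0$ is the amplitude of the cycle. It vanishes when the two filters damp the cluster equally fast.

**Theorem 5.1.** *For a warm start with $|F|=d$ and small $g$, both algorithms converge, and*
$$f^{\rm IR}=\Lambda+\bar a\cosh\xi_0+O(g),\qquad f^{\rm IRR}=\Lambda+\bar a\cosh\xi_\infty+O(g),$$
*where $\xi_\infty\ge0$ is determined by*
$$\Psi(\xi_\infty)=\Gamma\,\Psi(\xi_0). \tag{5.1}$$
*The limit polynomial of IRRJBD is $p_{t'}p_{1/t'}+O(g)$, where $t'=e^{\pm(\xi_\infty-\xi_0)}t$ and the sign is that of $a_+-a_-$.*

*Proof.* Let $t_m$ be the parameter of the measure $\mu_m$ from Lemma 4.1. That lemma, (4.5) and Lemma 4.3 give
$$\log t_{m+1,x}=-\log t_{m,x}-2\iota g\Phi_m\big(a(t_m)+1/x-1\big)+O(g^2\vartheta_m).$$
Over two restarts the terms $1/x-1$ cancel:
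$$\log t_{m+2,x}=\log t_{m,x}+2\iota g\Phi_m\big(a(t_m)-a(1/t_m)\big)+O(g^2\vartheta_m). \tag{5.2}$$
By Lemma 4.2, over the same two restarts $\mathcal L$ increases by
$$2g\Phi_m\big(2\Lambda+a(t_m)+a(1/t_m)\big)+O(g^2e^{-c_0\tau_m}).$$
So the even iterates form an Euler scheme, with steps $O(g)$ and perturbations of total size $O(g)$, for
$$\frac{d\log t_x}{d\mathcal L}=\iota\,\frac{a(t)-a(1/t)}{2\Lambda+a(t)+a(1/t)},\qquad 0\le\mathcal L\le\log\Gamma .$$
The right-hand side is bounded and smooth. By the discrete Gronwall inequality, the iterates stay within $O(g)$ of the solution. In particular, the hypotheses of Lemma 4.1 persist for all $m$.

The right-hand side does not depend on $x$. Hence $t$ changes by a scalar factor, $\bar a$ is constant, and the amplitude obeys
$$\frac{d\xi}{d\mathcal L}=\iota\,\frac{\bar a\sinh\xi}{\Lambda+\bar a\cosh\xi}.$$
For $\xi>0$ this says $d\log\Psi(\xi)/d\mathcal L=\iota$, and $\xi=0$ is stationary. Lemma 4.2 converts the limit polynomials into the stated speeds. ∎

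**Remark 5.2.** If $\xi_0>0$, then IRRJBD is strictly faster for small $g$, and its limiting speed grows like $\bar a\Psi(\xi_0)\Gamma$ as $\Gamma\to\infty$. So the density assumption in Theorem 3.4 cannot be dropped.

**Remark 5.3.** Suppose that we keep the refined vectors but use as shifts the eigenvalues of $Z^{\rm T}T_kZ$. Then $h$ is replaced by $1$ in (2.3). By (4.4) the correction to the filter is $O(g^2\vartheta)$, so Theorems 5.1 and 5.5 hold with $\iota=0$. In this regime the refined right vectors alone gain nothing in the limit. The gain comes from the left complements.

**Theorem 5.4.** *For all $l,d\ge1$ and $\eta>0$ there are a diagonal pair with only nontrivial components and a common starting vector that satisfy the hypotheses of Theorem 3.4 and give $SI>0.45$. For $d=1$ one can have $SI>1/2-\eta$.*

*Proof.* Any atoms in $(0,1)$ are realized by $A={\rm diag}(\sqrt{\lambda_i})$ and $L={\rm diag}(\sqrt{1-\lambda_i})$. Fix $b\in(0,1)$ and take $S=\{b\sin^2(j\pi/2d):1\le j\le d\}$. Split the zeros of $\mathsf C_{2d}(1-2z/b)$ into the two sets
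$$b\sin^2\frac{(4j-3)\pi}{8d}\qquad\text{and}\qquad b\sin^2\frac{(4j-1)\pi}{8d},\qquad 1\le j\le d .$$
Each set interlaces $\{0\}\cup S$, and $\mathsf C_{2d}(1-2z/b)=1$ on $\{0\}\cup S$. By (4.5) the corresponding factorization is $p_{t'}p_{1/t'}$ for some $t'$. This cycle has speed $4d^2/b$ and amplitude $\xi_\infty>0$.

Choose a small $\xi_0>0$ and put $t=e^{\xi_0-\xi_\infty}t'$. Take $q=l+1$ and choose the cluster so that (5.1) holds. This is possible because $\Gamma$ takes every value in $(1,\gamma_{l+1}/\gamma_1)$ as $u$ varies. As $g\to0$ and then $\xi_0\to0$, Theorem 5.1 gives
$$f^{\rm IR}/f^{\rm IRR}\to b(\Lambda+\bar a)/4d^2 .$$

To bound this number, normalize $b=1$ and write $a_\pm=a(t'^{\pm1})$. Then $\Lambda=(2d^2+1)/3$ and $a_++a_-=8d^2-2\Lambda$. Since $\csc^2x-x^{-2}$ is increasing,
$$\frac{a_-}{4d^2}=\frac1{4d^2}\sum_{j=1}^d\Big(\csc^2\frac{(4j-1)\pi}{8d}-\csc^2\frac{4j\pi}{8d}\Big)\le\frac{16}{\pi^2}\sum_{j\ge1}\Big(\frac1{(4j-1)^2}-\frac1{(4j)^2}\Big)<0.091 .$$
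For $d\ge4$ we have $\Lambda/4d^2\le11/64$. The ratio is then at most
$$\tfrac{11}{64}+\sqrt{0.091\,(1.909-\tfrac{11}{32})}<0.55 .$$
For $d=1,2,3$, direct evaluation gives $1/2$, $0.538\ldots$ and $0.542\ldots$.

It remains to fill in the spectrum. Choose a finite set $Y$, $\eta/2$-dense in $[0,b]$, on which $|\mathsf C_{2d}(1-2z/b)|<1$. Fix $g$ so small that the limit polynomial of IRRJBD satisfies $|Q|<1$ on $Y$. The refined shifts of this run accumulate only at zeros of $Q$, so we may move $Y$ slightly off their closure.

Choose a large $m_0$, and then add sufficiently small positive masses on $Y$. By continuity, the first $m_0$ restarts change as little as we please. After them, $\varepsilon_m$ is small and decays geometrically, by the proof of Theorem 3.2. By (3.3), the speed of IRJBD increases by at most an arbitrarily small amount.

For IRRJBD, recall that $\mathcal T^2$ is smooth and fixes every measure with $d+1$ atoms. Lemma 3.1 therefore gives
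$$\nu_{m+2}=\nu_m+O(\nu_m(Y)+\varepsilon_m)$$
near the unperturbed cycle. There, $\nu_m(Y)$ contracts by a fixed factor every two restarts. Summing these bounds shows that the run stays uniformly close to the unperturbed one. Its speed changes arbitrarily little, and no refined shift hits an atom. ∎

### 5.2. Finely spaced spectra

Now let $F$ be arbitrary and $b=\max F$. Let $P_{\rm e},P_{\rm o}$ be the limit polynomials of Forsythe's iteration started at $\mu^0$, and let $Q_0$ be their product, normalized by $Q_0(0)=1$. Let $f_{\rm e}$ and $f_{\rm o}$ be the sums of the reciprocals of their zeros, and define the asymmetry
$$\mathcal A=\frac{f_{\rm e}-f_{\rm o}}{f_{\rm e}+f_{\rm o}} .$$

**Theorem 5.5.** *Given $d$, $b$ and $\varkappa,\delta'>0$, there is $\delta>0$ with the following property. For every warm start with $\log\Gamma\le\delta$ and*
$$-1+\varkappa\le Q_0\le1+\delta\log\Gamma\quad\text{on }[0,b], \tag{5.3}$$
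*both algorithms converge for small $g$, and*
$$\limsup_{g\to0}\Big|\log\frac{f^{\rm IRR}}{f^{\rm IR}}-\mathcal A^2\log\Gamma\Big|\le\delta'\log\Gamma .$$

**Remark 5.6.** If Forsythe's iteration annihilates no atom, then $|Q_0|\le1$ on $F$. If, in addition, $F$ is $\eta$-dense in $[0,b]$, Markov's inequality for $Q_0''$ gives $|Q_0|\le1+O(d^4\eta^2)$ on $[0,b]$ for small $\eta$. The upper bound in (5.3) thus holds on all sufficiently fine spectra, and the lower bound excludes nearly marginal cycles. For instance, the cycles with $P_{\rm e},P_{\rm o}\propto\mathsf C_d(1-2z/b)\mp\alpha$ and $\alpha^2<1/2$ satisfy (5.3) for a suitable $\varkappa$, and have $\mathcal A=\alpha$.

*Proof of Theorem 5.5.* The difficulty is that mass can move between neighboring eigenvalues, which slows the iteration down. We show that this loss is of higher order.

*Step 1: a reference cycle.* Suppose that the theorem fails along a sequence of warm starts with $\delta\to0$. For each of them, the atom at $0$ is never annihilated, so $P_{\rm e}P_{\rm o}(0)\le N_\infty$. The product decreases to the left of its zeros and equals $N_\infty$ at an atom there. Hence $Q_0=P_{\rm e}P_{\rm o}/N_\infty$. By (5.3), $N_\infty$ is bounded below along the sequence.

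Passing to a subsequence, $P_{\rm e},P_{\rm o},Q_0$ tend to $P_+,P_-,Q_*$, and limit measures of the even and odd iterates tend to $\mu_+$ and $\mu_-=\mathcal T\mu_+$. These have more than $d$ atoms, all in $\{Q_*=1\}$, and $-1<Q_*\le1$ on $[0,b]$. Counting zeros of $1-Q_*$ shows that the atoms are $0=x_0<x_1<\dots<x_d=b$. The zeros at the ends are simple, and the others are double. In what follows, $C$ and the constants in $O(\cdot)$ depend only on this cycle, except in terms containing a power of $g$.

*Step 2: local estimates.* Fix a small $\varrho>0$ and let $U_i=[x_i-\varrho,x_i+\varrho]\cap[0,b]$. For a probability measure $\mu$ on $[0,b]$, let $\widetilde Q^\mu$ be the polynomial of degree at most $2d$ that interpolates $G(\cdot,\mu)$ at $-1,\dots,-2d-1$. By (3.2), it equals $Q^\mu$ when $\mu$ has $d+1$ atoms.

Let $\alpha$ be the mass outside $\bigcup U_i$, and let $\bar Q_i$ be the mean of $Q^\mu$ on $U_i$. Put
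$$\mathcal V_i=\int_{U_i}(Q^\mu-\bar Q_i)^2d\mu,\qquad \mathcal V=\sum_i\mathcal V_i,\qquad \mathcal H(\mu)=\sum_i\Big(\max_{U_i}\widetilde Q^\mu-1\Big).$$
We claim that, if $\|P^\mu-P_\pm\|\le\varrho$ and $\alpha\le\varrho$, then
$$\|\widetilde Q^\mu-Q^\mu\|\le C(\sqrt{\mathcal V}+\alpha),\qquad \mathcal V\le C(\mathcal H(\mu)+C\alpha), \tag{5.4}$$
$$\|\widetilde Q^{\mathcal T\mu}-\widetilde Q^\mu\|\le C(\mathcal V+\alpha),\qquad \mathcal H(\mathcal T\mu)\le\mathcal H(\mu)-\mathcal V/2+C\alpha . \tag{5.5}$$

The functions $1,P_\pm,zP_\pm,\dots,z^{d-1}P_\pm$ form a basis of $L^2(\mu_\pm)$. Normalization and orthogonality therefore give $\mu(U_i)=\mu_\pm(x_i)+O(\varrho)$, and so $Q^\mu=Q_*+O(\varrho)$.

Let $w^2=O(\varrho^2)$ be defined like $\mathcal V$, with the identity function in place of $Q^\mu$. By orthogonality, $\int(Q^\mu-1)\phi\,d\mu=0$ for $\phi=1,P^\mu,\dots,z^{d-1}P^\mu$. Split each integral over $U_i$ into a product of means and a covariance. The same basis property then gives
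$$\bar Q_i-1=O(w\sqrt{\mathcal V}+\alpha),\qquad \int(Q^\mu-1)\,d\mu_z=O(w\sqrt{\mathcal V}+\alpha) \tag{5.6}$$
at the interpolation points $z$. By (3.2), $\widetilde Q^\mu-Q^\mu$ obeys the same bound.

On $U_i$ put $\mathcal Y=\max_{U_i}Q^\mu-Q^\mu$, and let $\mathcal W=\sum_i\int_{U_i}\mathcal Y\,d\mu$. The polynomial $Q^\mu$ is uniformly concave on the interior intervals, and its slope is bounded away from zero on the two end intervals. So $\mathcal Y$ dominates a constant times the squared distance to the maximizer, which gives $w^2\le C\mathcal W$. Also $\mathcal Y\le C\varrho$, so $\mathcal V\le C\varrho\mathcal W$. Together with (5.6), this yields
$$\mathcal H(\mu)\ge\mathcal W-C\sqrt\varrho\,\mathcal W-C\alpha\ge\mathcal W/2-C\alpha ,$$
and (5.4) follows.

Next, (3.2) and (5.6) give, at the interpolation points,
$$G(z,\mathcal T\mu)-G(z,\mu)=-\sum_i\mathcal V_i\Pi_i(z)+O(\varrho\mathcal V+\alpha),\qquad
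\Pi_i(z)=\frac{Q_*(z)}{(x_i-z)\int(\lambda-z)^{-1}d\mu_\pm}.$$
The masses $\mu_\pm(x_j)$ are proportional to $P_\mp(x_j)/\prod_{j'\ne j}(x_j-x_{j'})$. Hence the integral is a multiple of $P_\mp(z)/\prod_j(z-x_j)$, and $\Pi_i$ is a polynomial of degree $2d$. Moreover, $\Pi_i(x_j)=0$ for $j\ne i$, and $\Pi_i(x_i)=1/\mu_\pm(x_i)\ge1$. On $U_i$ we thus have
$$\widetilde Q^{\mathcal T\mu}-\widetilde Q^\mu\le-\mathcal V_i+C(\varrho\mathcal V+\alpha),$$
which proves (5.5).

*Step 3: the runs stay near the cycle.* Take a warm start far along the sequence, then a large even $m_0$, then a small $g$. Write $o(1)$ for quantities that the last two choices make arbitrarily small. Let $\mu_m$ be the measures of Lemma 4.1. Let $\alpha_m$ be the mass of $F\setminus(U_1\cup\dots\cup U_d)$, which bounds the $\alpha$ of Step 2.

The first $m_0$ restarts follow Forsythe's iteration up to $o(1)$. Hence
$$\widetilde Q^{\mu_{m_0}}=Q_0+o(1),\qquad \alpha_{m_0}=o(1),\qquad \mathcal H(\mu_{m_0})\le C\delta\log\Gamma+o(1).$$
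We show by induction that, for all $m\ge m_0$, the hypotheses of Step 2 hold with alternating signs and the $\alpha_m$ have sum $o(1)$. These conditions also keep $\mu_m(y)$ and $N(\mu_m)$ bounded below, so Lemma 4.1 continues to apply.

Near $\mu_\pm$, the polynomial $\widetilde Q^\mu$ depends smoothly on finitely many integrals of smooth functions. Lemma 4.1 therefore gives
$$\widetilde Q^{\mu_{m+1}}=\widetilde Q^{\mathcal T\mu_m}+\iota g\Phi_m\big(\dot Q_\pm+O(\varrho)\big)+O(g^2\vartheta_m), \tag{5.7}$$
where $\dot Q_\pm$ is the derivative of $\widetilde Q$ along the perturbation $\Xi^{\mu_\pm}$ of the filter at $\mu_\pm$. This perturbation preserves the $d+1$ atoms, at which $\widetilde Q=1$. So $\dot Q_\pm$ vanishes at every $x_i$ and is $O(\varrho)$ on $U_i$.

By Lemma 4.2, $\sum g\Phi_m\le\log\Gamma+o(1)$. Summing (5.5) and (5.7), we obtain
$$\mathcal H(\mu_m)+\tfrac12\sum_{m_0\le m'<m}\mathcal V(\mu_{m'})\le C(\delta+\varrho)\log\Gamma+o(1). \tag{5.8}$$
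By (5.4), $\mathcal H(\mu_m)\ge-o(1)$, so (5.8) bounds each of its two terms. Then (5.4), (5.5) and (5.7) give $\|Q^{\mu_m}-Q_0\|\le C\sqrt\delta+o(1)$. Far along the sequence, $Q^{\mu_m}$ is therefore as close to $Q_*$ as we need in terms of $\varrho$. This has two consequences.

- For $x\in F\setminus(U_1\cup\dots\cup U_d)$, the ratio $|Q^{\mu_m}(x)/Q^{\mu_m}(0)|$ is below one by a margin independent of $m$, $m_0$ and $g$. Indeed, $Q^{\mu_m}$ is positive and strictly decreasing on $U_0$, and $|Q_*|<1$ off the atoms. Since $\psi_m\psi_{m+1}\propto Q^{\mu_m}+O(g)$, these weights $n_x$ contract over two restarts.
- The polynomial $P^{\mathcal T\mu_m}$ divides $Q^{\mu_m}$, so it is within $\varrho/2$ of a monic divisor of $Q_*$. It is also within $O(\varrho)$ of $P_\mp$. There are only finitely many such divisors, so the divisor is $P_\mp$.

This closes the induction. By Lemma 4.2, both runs converge.

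*Step 4: the speeds.* Let $f_\pm=-P_\pm'(0)/P_\pm(0)$, $f_*=(f_++f_-)/2$ and $\mathcal A_*=(f_+-f_-)/(2f_*)$. On the reference atoms,
$$-\tfrac12\widetilde Q'(0)=\Lambda+\tfrac12\big(a(t)+a(1/t)\big).$$
Computation (5.2) then shows that $-\frac12(\dot Q_++\dot Q_-)'(0)=(f_+-f_-)^2$. Lemma 4.2 gives
$$\sum_{m\ge m_0,\ m\text{ even}}g\Phi_m=\frac{\log\Gamma}{4f_*}(1+O(\varrho))+o(1).$$
For fixed $g$, both $\mathcal V(\mu_m)$ and $\alpha_m$ tend to zero, so $\widetilde Q^{\mu_m}-Q^{\mu_m}\to0$. Summing (5.7), and using (5.5), (5.8) and Lemma 4.2, we obtain
$$f=-\tfrac12Q_0'(0)+\iota f_*\mathcal A_*^2\log\Gamma+O((\delta+\varrho)\log\Gamma)+o(1).$$
Along the sequence, $-\frac12Q_0'(0)\to f_*$ and $\mathcal A\to\mathcal A_*$. For $\varrho$ small in terms of $\delta'$, this contradicts the assumed failure. ∎

## 6. Conclusion

We have compared the convergence rates of the refined and the exact shifts. For convergent runs on finely spaced spectra that hit no eigenvalue, the refined shifts can asymptotically save at most about half of the restarts. The constant one half is sharp for one shift, and it cannot be lowered to 45% for any number of shifts. For the small-gap warm starts covered by Theorems 5.1 and 5.5, the gain arises because the left complements perturb the two filters of a cycle unequally and so increase its amplitude. The gain then survives after the refined shifts have merged with the exact ones.

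These results are consistent with the savings reported in [5]. Those were measured at finite tolerances from random starts, which our theorems do not cover, and we have made no experiments of our own. Three problems remain open: the speedup on finely spaced spectra when $\Gamma$ is large, the effect of the initial phase of a cold start, and whether one half can be approached for each $d\ge2$.

## References

1. H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.
2. M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: Consequences for restarted Krylov methods and discrete dynamics*, arXiv:2609.04659, 2026.
3. P. Deift, T. Nanda, and C. Tomei, *Ordinary differential equations and the symmetric eigenvalue problem*, SIAM J. Numer. Anal., 20 (1983), pp. 1–22.
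4. K. Fang and Z. Jia, *An implicitly restarted joint bidiagonalization algorithm for large GSVD computations*, arXiv:2503.04041, 2025.
5. K. Fang and Z. Jia, *The refined joint bidiagonalization method and an implicitly restarted algorithm for large GSVD computations*, arXiv:2608.04360, 2026.
6. G. E. Forsythe, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.
7. Z. Jia, *Refined iterative algorithms based on Arnoldi's process for large unsymmetric eigenproblems*, Linear Algebra Appl., 259 (1997), pp. 1–23.
8. Z. Jia, *Polynomial characterizations of the approximate eigenvectors by the refined Arnoldi method and an implicitly restarted refined Arnoldi algorithm*, Linear Algebra Appl., 287 (1999), pp. 191–214.
9. Z. Jia and D. Niu, *An implicitly restarted refined bidiagonalization Lanczos method for computing a partial singular value decomposition*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 246–265.
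10. Z. Jia and G. W. Stewart, *An analysis of the Rayleigh–Ritz method for approximating eigenspaces*, Math. Comp., 70 (2001), pp. 637–647.
11. A. V. Knyazev and A. L. Skorokhodov, *On exact estimates of the convergence rate of the steepest ascent method in the symmetric eigenvalue problem*, Linear Algebra Appl., 154–156 (1991), pp. 245–257.
12. L. Pronzato, H. P. Wynn, and A. Zhigljavsky, *A dynamical-system analysis of the optimum s-gradient algorithm*, in Optimal Design and Related Areas in Optimization and Statistics, Springer, 2009.
13. M. Raydan and B. F. Svaiter, *Relaxed steepest descent and Cauchy–Barzilai–Borwein method*, Comput. Optim. Appl., 21 (2002), pp. 155–167.
14. D. C. Sorensen, *Implicit application of polynomial filters in a k-step Arnoldi method*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 357–385.
15. G. Szegő, *Orthogonal Polynomials*, 4th ed., AMS, 1975.
16. H. Zha, *Computing the generalized singular values/vectors of large sparse or structured matrix pairs*, Numer. Math., 72 (1996), pp. 391–417.
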